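# Independent Non-Local Priors for Chain Event Graph Model Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Non-local priors make Bayes factors learn faster that two stages of a Chain Event Graph should be merged. The priors of Collazo and Smith pay for this in one of two ways. Either the score of a merge depends on data from other stages, or the scores do not come from a single Bayesian model. We study whether this price is necessary for a fixed stratified tree with positive probabilities. For priors with almost everywhere positive densities it is: given three or more stages and almost any parameter, the whole gain in evidence reappears as dependence of another score on a third stage. For general priors it is not. We construct fixed, proper, fully supported priors under which the stages are independent. When counts are proportional to the sample size, their log Bayes factors match those of the Euclidean pairwise moment prior up to a term logarithmic in the log likelihood ratio. With three or more situations this order of error is optimal. A second independent family attains any prescribed subexponential rate in favour of a true merge.

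**Keywords:** chain event graph, Bayesian model selection, non-local prior, decomposable score, learning rate, singular measure.

## 1 Introduction

A Chain Event Graph (CEG) groups the situations of an event tree into stages that share a transition distribution. Selecting a CEG therefore means searching over partitions. With independent Dirichlet priors the marginal likelihood is a product over stages. The agglomerative hierarchical clustering (AHC) algorithm of Freeman and Smith (2011) exploits this factorisation, as does exact search by dynamic programming (Silander and Leong (2013); Cowell and Smith (2014)).

Dirichlet priors, however, accumulate evidence for a true merge slowly. Non-local priors (NLPs) speed this up by removing prior mass near the smaller model (Johnson and Rossell (2010); Consonni et al. (2013)). Collazo and Smith (2016) introduced them for CEGs. Their full product prior (fp-NLP) makes all mergeable stages repel one another, which destroys the factorisation. Their pairwise moment prior (pm-NLP) applies the repulsion only to the pair under test. Its scores are simple, but the prior of a model then changes with the comparison being made. They recommend the pm-NLP, and they leave the combination of product NLPs with dynamic programming as an extension.

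The other NLPs for partitions that we know of also make the component parameters dependent; see in particular Fúquene et al. (2019). Recent work on staged trees keeps the factorisation and obtains parsimony from a prior over partitions (Cremaschi et al. (2025); Leonelli (2026)). A fixed prior of that kind shifts log posterior odds by a constant, so it leaves the learning rate unchanged.

In this paper we ask whether one Bayesian model can have both the factorisation and the faster rate. Throughout, the tree is fixed, the true probabilities are positive, and priors may not depend on the sample size.

We first prove a lower bound. Among priors with almost everywhere positive densities, with at least three stages and at almost every parameter, any gain in evidence causes an equally large interference between stages. We then show that singular priors escape this bound. We construct independent stage priors whose Bayes factors have the learning rates of the Euclidean pm-NLP. With probability tending to one, the two methods accept the same merges, uniformly over probabilities bounded away from zero. A second construction attains every subexponential rate, which is the limit for independent priors of full support.

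Some ingredients are classical. Measures with independent digits and equal end weights go back to Kahane (1969). Our product identity is an analogue, for singular measures, of the conditioning behind the Savage–Dickey ratio (Dickey (1971)). Countable priors act as complexity penalties in Barron and Cover (1991). The new step is to make one family of independent priors non-local for all merges simultaneously, at every interior parameter.

Section 2 sets out the scores. Section 3 gives the lower bounds and the constructions, and Section 4 works through a small example. We close with a discussion. Proofs are in the appendices.

## 2 Chain Event Graphs and Their Scores

### 2.1 Stagings and Data

Fix a stratified tree and its variable order. With priors independent across levels, each level can be treated separately. Consider a level with situations $[N]=\{1,\dots,N\}$, $N\ge2$, each with $L=d+1\ge2$ edges. Let $\Delta$ be the simplex of distributions on $L$ edges. A *staging* is a partition $U$ of $[N]$, and $U_{AB}$ is the staging obtained by merging $A,B\in U$.

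Each of $n$ independent units visits situation $i$ with probability $\phi_i>0$ and then takes edge $j$ with probability $\pi_{ij}>0$. For nonempty $A\subseteq[N]$, let $x_A$ be the vector of edge counts pooled over $A$, with total $n_A$. Put
$$\hat p_A=x_A/n_A,\qquad \phi_A=\sum_{i\in A}\phi_i,\qquad \pi_A=\sum_{i\in A}\phi_i\pi_i/\phi_A .$$
Write $\theta^x=\prod_j\theta_j^{x_j}$ and $\ell(x)=\max_\theta\log\theta^x$. The letters $A,B$ always denote disjoint nonempty sets. The log likelihood ratio against merging them is
$$\Lambda=\Lambda(A,B)=\ell(x_A)+\ell(x_B)-\ell(x_{A\cup B})
=n_A\mathrm{KL}(\hat p_A\|\hat p_{A\cup B})+n_B\mathrm{KL}(\hat p_B\|\hat p_{A\cup B}).$$

The data are *$\eta$-regular* for $(A,B)$ if every entry of $x_A$ and $x_B$ is at least $\eta n$. For each true distribution there is an $\eta>0$ for which this eventually holds for all pairs, almost surely. Implied constants may depend on $N$, $L$, $\eta$ and the priors.

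### 2.2 Coherence and Modularity

A *prior system* assigns to every staging $U$ a probability measure $P_U$ with full support on $\Delta^U$. It does not depend on the data or on $n$. Its marginal likelihoods and merge scores are
$$m_U(x)=\int\prod_{A\in U}\theta_A^{x_A}\,dP_U,\qquad S(U;A,B)=\log\frac{m_U(x)}{m_{U_{AB}}(x)}. \tag{1}$$
We use a uniform prior over stagings, so a negative score favours the merge. The AHC algorithm starts from singletons and repeatedly performs the merge with the smallest score, while that score is negative.

**Definition 1 (Coherent and Modular Scores).** A merge score is *coherent* if it has the form (1) for some prior system. It is *modular* if it depends only on $A,B,x_A,x_B$, in which case we write $S(A,B)$.

A *product system* has $P_U=\bigotimes_{A\in U}Q_A$ for measures $Q_A$ on $\Delta$. Then $m_U=\prod_{A\in U}M_A(x_A)$, where $M_A(x)=\int\theta^x\,dQ_A$. Its score is both coherent and modular.

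When $\pi_A=\pi_B$, Dirichlet priors give the score $S^{\rm Dir}=-\frac d2\log n+O_P(1)$. We therefore define the *gain* of a score at a true merge as
$$G_n=-S(U;A,B)-\tfrac d2\log n .$$

### 2.3 Pairwise Moment Priors

Give each stage $A$ a Dirichlet prior with fixed positive hyperparameter $\alpha_A$, and fix an integer $\rho\ge1$. The Euclidean pm-NLP score is
$$S^{\rm pm}(A,B)=S^{\rm Dir}(A,B)+\log K^*-\log K .$$
Here $K$ and $K^*$ are the Dirichlet prior and posterior means of $\|\theta_A-\theta_B\|^{2\rho}$ (Collazo and Smith (2016), equation (19)).

**Lemma 1.** *Uniformly over $\eta$-regular data, $\Lambda\asymp n\|\hat p_A-\hat p_B\|^2$, and*
$$S^{\rm Dir}=\Lambda-\tfrac d2\log n+O(1),\qquad
S^{\rm pm}=\Lambda-\left(\tfrac d2+\rho\right)\log n+\rho\log(1+\Lambda)+O(1).$$

*Proof.* See Appendix A.

So the pm-NLP is modular and has gain $\rho\log n+O_P(1)$.

## 3 Coherent and Modular Non-Local Priors for CEG Model Selection

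We first measure how far the pm-NLP is from being coherent. The discrepancy has the same order as its gain.

**Proposition 1.** *Let $N\ge3$ and $\pi_1=\pi_2\ne\pi_3$. Every coherent score differs from $S^{\rm pm}$, at some merge, by at least $\frac{\rho}{4}\log n-O_P(1)$.*

*Proof.* See Appendix A.

The fp-NLP is coherent, but Corollary 4 of Collazo and Smith (2016) shows that coincidences between other stages affect its merge scores. The next theorem shows that no choice of distance or repulsive density avoids this.

**Theorem 1.** *Take a prior system and three distinct stages $A,B,C$ of a staging $U$. Suppose that the absolutely continuous parts of $P_U$, $P_{U_{AB}}$ and $P_{U_{AC}}$ have almost everywhere positive densities. Fix $\phi$. Generate $x'$ from $U$ with stage vectors $(\pi_E)_{E\in U}$. Obtain $x$ from the same units by redrawing, from $\pi_A$, the edges taken at stage $B$. Then for Lebesgue-almost every $(\pi_E)_{E\in U}$,*
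$$S_{x'}(U;A,C)-S_x(U;A,C)=G_n+O_P(1), \tag{2}$$
*where $G_n$ is the gain for merging $A$ and $B$ on the data $x$. In particular, if the score is modular then $G_n=O_P(1)$.*

*Proof.* See Appendix B.

The two data sets in (2) have identical counts at $A$ and $C$, so the left side is caused entirely by the third stage. The theorem obstructs modular computation. It does not say that selection is inconsistent.

We must therefore leave the class of positive densities. The next result shows what independent priors with a diverging gain have to look like.

**Theorem 2.** *Take a product system and fix $\phi$, $A$ and $B$. Suppose that, for every interior $\theta$, the gain tends to infinity in probability when $\pi_i=\theta$ for all $i\in A\cup B$. Then $Q_A$ and $Q_B$ are mutually singular on the interior of $\Delta$.*

*Proof.* See Appendix C.

Thus the priors of disjoint stages must be mutually singular, although each has full support. We arrange this by giving each possible stage its own distribution of digits in a base $b$. The $2^N-1$ distributions must be normalised compatibly, and a quadratic number of digits is enough for this.

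Put $s=1+2\rho$. Call a positive array $(w_{it})$, with $i\in[N]$ and $0\le t<b$, *admissible* if $w_{i,0}=w_{i,b-1}$ for every $i$ and
$$\sum_{t=0}^{b-1}\prod_{i\in A}w_{it}=b^s\qquad\text{for every nonempty }A\subseteq[N]. \tag{3}$$

**Lemma 2.** *For every $N\ge2$ and integer $\rho\ge1$ there is an explicit rational admissible array with $b=N^2+N+2$.*

*Proof.* See Appendix D.

**Definition 2 (Cascade Priors for CEGs).** Given an admissible array with $b\ge2$, let $q_A(t)=b^{-s}\prod_{i\in A}w_{it}$. Let $\mu_A$ be the law of $\sum_{k\ge1}T_kb^{-k}$, where the digits $T_k$ are independent with distribution $q_A$. The *cascade prior* $Q_A$ draws $\theta_1\sim\mu_A$ and, independently,
$$(\theta_2,\dots,\theta_L)/(1-\theta_1)\sim\mathrm{Dirichlet}(\alpha_{A2},\dots,\alpha_{AL}).$$
The second draw is trivial if $L=2$. We write $S^{\rm cas}$ for the score of the resulting product system.

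These priors are proper, non-atomic and fully supported. Call $[jb^{-k},(j+1)b^{-k})$ the *cell* of depth $k$ and index $j$. Since $q_Aq_B=b^{-s}q_{A\cup B}$, every cell $I$ satisfies
$$\mu_A(I)\,\mu_B(I)=|I|^{1+2\rho}\,\mu_{A\cup B}(I). \tag{4}$$
Summing over cells shows that independent draws from $\mu_A$ and $\mu_B$ share a cell of length $h$ with probability exactly $h^{1+2\rho}$. For uniform draws this probability is $h$. The stages therefore avoid one another although they are independent. Our main theorem shows that the Bayes factors inherit this behaviour.

**Theorem 3.** *Fix $N,L\ge2$, an integer $\rho\ge1$ and a cascade system. For every $\eta>0$, uniformly over all pairs $(A,B)$, all $n$ and all $\eta$-regular data,*
$$S^{\rm cas}(A,B)=\Lambda-\left(\tfrac d2+\rho\right)\log n+O\big(\log(2+\Lambda)\big). \tag{5}$$
*Consequently $S^{\rm cas}=S^{\rm pm}+O(\log(2+\Lambda))$.*

*Proof.* See Appendix E.

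The error is $O_P(1)$ at a true merge and $O(\log\log n)$ near the decision boundary. Since $\Lambda=O(n)$, Proposition 1 shows that for $N\ge3$ no coherent score approximates $S^{\rm pm}$ with an error of smaller order as $\Lambda\to\infty$.

**Corollary 1.** *A cascade system has the following properties.*

1. *Fix a true distribution, and let $U^\dagger$ group the situations with equal $\pi_i$. A refinement of $U^\dagger$ with $r$ additional stages has log posterior odds $-r(\frac d2+\rho)\log n+O_P(1)$ relative to $U^\dagger$. Any staging that does not refine $U^\dagger$ has exponentially small odds. The AHC algorithm returns $U^\dagger$ with probability tending to one.*
2. *For every $\eta>0$, uniformly over distributions with all $\phi_i\pi_{ij}\ge2\eta$,*
$$\Pr\big(S^{\rm cas}(A,B)\text{ and }S^{\rm pm}(A,B)\text{ have the same sign for all }A,B\big)\to1 .$$

*Proof.* See Appendix F.

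Part 2 includes alternatives that approach the null at any speed. So the accept-or-reject decisions of the pm-NLP are asymptotically those of a single Bayesian model with independent stages.

The cascade marginal likelihood is a finite expression. Let $\tau_m=\sum_tq_A(t)t^m$ and $c_m=\int u^m\,d\mu_A$, with $c_0=1$. If $u\sim\mu_A$ and $T\sim q_A$ are independent, then $(T+u)/b\sim\mu_A$. This gives the usual moment recursion for a self-similar measure (Barnsley and Demko (1985)):
$$c_m=\frac1{b^m-1}\sum_{j<m}\binom mj\tau_{m-j}c_j,\qquad
\int u^y(1-u)^z\,d\mu_A=\sum_{j=0}^z(-1)^j\binom zjc_{y+j}. \tag{6}$$
The value $M_A(x_A)$ is this integral, with $y=x_{A1}$ and $z=n_A-y$, times the Dirichlet marginal likelihood of the remaining counts. Given the array, (6) takes $O(N^3+N^2n+n^2)$ exact arithmetic operations.

Dynamic programming now applies as it does for Dirichlet priors. Set $F(\emptyset)=1$ and
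$$F(E)=\max_{A\subseteq E,\ \min E\in A}M_A(x_A)\,F(E\setminus A).$$
Given the stage scores, this finds the exact maximum a posteriori staging in $O(3^N)$ operations. Replacing the maximum by a sum gives the posterior normalising constant.

Finally we ask how fast independent priors can learn if they need not imitate a moment prior.

**Theorem 4.** *Fix $N,L\ge2$.*

1. *For every product system and every true distribution, almost surely*
$$n^{-1}S(A,B)\to\phi_A\mathrm{KL}(\pi_A\|\pi_{A\cup B})+\phi_B\mathrm{KL}(\pi_B\|\pi_{A\cup B}). \tag{7}$$
*In particular, $S(A,B)=o(n)$ if $\pi_A=\pi_B$.*
2. *For every nonnegative sequence $r_n=o(n)$ there is a product system with the following property. For every true distribution and every pair with $\pi_A=\pi_B$, almost surely $S(A,B)\le-r_n$ for all large $n$.*

*Proof.* See Appendix G.

So every subexponential rate in favour of a true merge is available, with no change in the exponential rate against a false one. The limit in (7) is the leading constant in Theorem 1 of Collazo and Smith (2016). It is nonnegative, contrary to the sign stated in their Corollary 2, which we do not use.

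## 4 An Example with Two Situations

Collazo and Smith (2016) introduce their priors on a tree in which social status precedes hospital admission. At the admission level $N=L=2$. For $\rho=1$, four digits suffice. Put $a=(4+\sqrt{15})/16\approx0.492$ and $c=(4-\sqrt{15})/16\approx0.008$, and use these digit distributions.

| Stage | $q(0)$ | $q(1)$ | $q(2)$ | $q(3)$ |
|---|---|---|---|---|
| High status | $a$ | $c$ | $c$ | $a$ |
| Low status | $c$ | $a$ | $a$ | $c$ |
| Merged | $1/4$ | $1/4$ | $1/4$ | $1/4$ |

Since $a+c=1/2$ and $ac=1/256$, the array $w_{it}=64\,q_{\{i\}}(t)$ is admissible. The merged model has the uniform prior. In the split model the two admission probabilities are independent, yet their first $k$ digits agree with probability $64^{-k}$ instead of $4^{-k}$.

Suppose the true admission probabilities are equal, with any common value in $(0,1)$. By Theorem 3, the Bayes factor for the merge is of order $n^{3/2}$ in probability. This is the rate of the quadratic pm-NLP. Independent Beta priors give only $n^{1/2}$.

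## 5 Conclusions

The conflict between coherence, modularity and faster learning comes from requiring positive densities. Within that class, Theorem 1 equates the gain with the interference between stages. Outside it, cascade priors have all three properties and reproduce the asymptotic merge decisions of the pm-NLP. They also give a non-local prior to which exact dynamic programming applies.

These are results for a fixed tree and interior probabilities. The constants in Theorem 3 can be very large, and we make no claim about small samples, growing trees or vanishing visit rates. Cascade priors also depend on the labels of the situations. Theorem 2 shows that this is unavoidable, since no two situations can share a prior. Finding admissible arrays with moderate constants is the main step needed before practical use.

## Appendix A: Proofs of Lemma 1 and Proposition 1

We use the standard inequalities
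$$\tfrac12\|p-q\|^2\le\mathrm{KL}(p\|q)\le\sum_j(p_j-q_j)^2/q_j. \tag{8}$$
Since $\hat p_A-\hat p_{A\cup B}=(n_B/n_{A\cup B})(\hat p_A-\hat p_B)$, and similarly for $B$, they give $\Lambda\asymp n\|\hat p_A-\hat p_B\|^2$.

Let $D(x)$ be a Dirichlet marginal likelihood for $k$ counts, each in $[\eta n,n]$. Stirling's formula gives
$$\log D(x)=\ell(x)-\tfrac{k-1}2\log n+O(1). \tag{9}$$
This proves the expansion of $S^{\rm Dir}$.

Under the Dirichlet posterior, $\theta_A$ has mean $\hat p_A+O(1/n)$ and coordinate variances of exact order $1/n$. Its central moments of order $2\rho$ are $O(n^{-\rho})$, because a $\mathrm{Beta}(u,v)$ variable is sub-Gaussian with variance proxy $1/(4(u+v+1))$ (Marchal and Arbel (2017)). The same holds for the independent vector $\theta_B$. Jensen's inequality from below and Minkowski's inequality from above give
$$K^*\asymp\big(\|\hat p_A-\hat p_B\|^2+1/n\big)^\rho\asymp n^{-\rho}(1+\Lambda)^\rho .$$
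As $K$ is a positive constant, Lemma 1 follows.

For Proposition 1, start from singletons and form the stage $\{1,2,3\}$ in two ways. One route merges $1$ with $2$ and then adds $3$. The other merges $1$ with $3$ and then adds $2$. A coherent score has the same total along both routes, and so does $\Lambda$.

The first of these four merges has $\Lambda=O_P(1)$, and the other three have $\Lambda$ of exact order $n$. By Lemma 1, the two totals of $S^{\rm pm}$ differ by $\rho\log n+O_P(1)$. One of the four discrepancies from the coherent score must be at least a quarter of this. ∎

## Appendix B: Proof of Theorem 1

For a staging $V$, let $m_V^0$ be the marginal likelihood under independent uniform priors, and put $R_V=m_V/m_V^0$. Let $f_V$ be the density of the absolutely continuous part of $P_V$ with respect to the uniform prior.

Record for each unit only its stage in $V$ and its edge. These records are an independent sample from model $V$ with the pooled parameter $(\pi_E)_{E\in V}$, whether or not $V$ is the true staging. We claim that, for almost every value $\theta$ of this parameter,
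$$R_V\to f_V(\theta)\quad\text{almost surely.} \tag{10}$$

Indeed, $R_V$ is the likelihood ratio, on the first $n$ records, of the two mixture laws of the infinite sequence. Such a ratio converges almost surely under the denominator law to the density of the absolutely continuous part of the numerator law (Durrett (2019), Section 4.3). The limiting frequencies determine $\theta$, and both laws have the same conditional distribution given $\theta$. That density is therefore $f_V(\theta)$. Fubini's theorem gives (10).

Put $\bar\pi=(\phi_A\pi_A+\phi_C\pi_C)/(\phi_A+\phi_C)$. Apply (10) to
$$R_U(x'),\qquad R_{U_{AC}}(x'),\qquad R_{U_{AC}}(x),\qquad R_{U_{AB}}(x).$$
Apart from the untouched stages, their pooled parameters are respectively
$$(\pi_A,\pi_B,\pi_C),\qquad(\bar\pi,\pi_B),\qquad(\bar\pi,\pi_A),\qquad(\pi_A,\pi_C).$$
Each is the image of $(\pi_E)_{E\in U}$ under an affine map that is surjective between the affine hulls, so preimages of null sets are null. For almost every parameter, all four ratios therefore have finite positive limits.

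Let $S^0$ be the uniform-prior score, so that $S(U;A,C)=S^0(A,C)+\log R_U-\log R_{U_{AC}}$. Since $S^0(A,C)$ is the same for $x$ and $x'$,
$$S_{x'}(U;A,C)-S_x(U;A,C)=-\log R_U(x)+O_P(1).$$
On the data $x$ we have $\Lambda(A,B)=O_P(1)$, so Lemma 1 gives
$$S_x(U;A,B)=-\tfrac d2\log n+\log R_U(x)+O_P(1).$$
These two identities prove (2). ∎

## Appendix C: Proof of Theorem 2

Suppose that $Q_A$ and $Q_B$ are not mutually singular on the interior. Then there are $c>0$ and a probability measure $\nu$ on the interior with $Q_A\ge c\nu$ and $Q_B\ge c\nu$. Write $M_\nu(x)=\int\theta^x\,d\nu$, and let $D$ be the uniform-prior marginal likelihood. Since $M_\nu(x_{A\cup B})\le e^{\ell(x_B)}M_\nu(x_A)$,
$$e^{-S(A,B)}\le c^{-2}\cdot\frac{M_{A\cup B}(x_{A\cup B})}{M_\nu(x_{A\cup B})}\cdot\frac{D(x_B)}{M_\nu(x_B)}\cdot\frac{e^{\ell(x_B)}}{D(x_B)} .$$

Draw $\theta\sim\nu$ and use it as the true vector throughout $A\cup B$. Given the visits, the first two fractions are likelihood ratios of edge sequences with the true mixture law in the denominator. They have mean one and so are $O_P(1)$. The third is $O_P(n^{d/2})$ by (9). Hence $e^{G_n}=O_P(1)$ under the mixture.

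The hypothesis and dominated convergence, however, give $G_n\to\infty$ in probability under the same mixture. This is a contradiction. ∎

## Appendix D: Proof of Lemma 2

For $\delta\in(0,1)$ and $\kappa>-1$, define a block of $N$ columns by
$$v_{ij}=\begin{cases}\delta,&i<j,\\ 1+(1-\delta)(\kappa+N-j),&i=j,\\ 1,&i>j.\end{cases}$$
All entries are positive. Given $A$, put $Y_j=(\kappa+N-j)\,\delta^{|A\cap[j]|}$ for $0\le j\le N$. Checking the cases $j\in A$ and $j\notin A$ gives $\prod_{i\in A}v_{ij}=Y_{j-1}-Y_j$. Summing over $j$,
$$\sum_{j=1}^N\prod_{i\in A}v_{ij}=N+\kappa-\kappa\,\delta^{|A|}. \tag{11}$$

We cancel the last term by combining $N+1$ blocks. Put $H=b^s-b$ and $\varepsilon=1/(2^{N+1}H)$. Let $\delta_0=\varepsilon/(N+1)$ and $\delta_k=k/(N+1)$ for $1\le k\le N$. For $0\le k\le N$, set
$$\kappa_k=H\prod_{l\ne k}\frac{\delta_l}{\delta_l-\delta_k}.$$
Lagrange interpolation at zero gives $\sum_k\kappa_kP(\delta_k)=HP(0)$ for every polynomial $P$ of degree at most $N$. Thus
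$$\sum_k\kappa_k=H,\qquad\sum_k\kappa_k\delta_k^m=0\quad(1\le m\le N).$$
Moreover $\kappa_0>0$, and for $k\ge1$,
$$|\kappa_k|=H\binom Nk\frac{\varepsilon}{k-\varepsilon}\le2^{-N}\binom Nk<1 .$$
Each pair $(\delta_k,\kappa_k)$ therefore defines a positive rational block.

Place these blocks side by side and add a column of ones at each end. There are $N(N+1)+2=b$ columns. For nonempty $A$, (11) shows that the sum in (3) is $2+N(N+1)+H=b^s$. ∎

## Appendix E: Proof of Theorem 3

**Comparison of cells.** Fix a nonempty $E\subseteq[N]$. Put $R=\max_tq_E(t)/\min_tq_E(t)$ and $\gamma=\log_bR$.

The digit strings of two adjacent cells of equal depth agree up to some position and differ there. After that position one continues with the digit $b-1$ and the other with $0$. Since $q_E(0)=q_E(b-1)$, their masses are within a factor $R$.

Now let $I,J$ have depth $k$ and indices differing by $m\ge1$. Put $r=\lceil\log_bm\rceil\le k$. Their ancestors at depth $k-r$ are equal or adjacent, and the last $r$ digits contribute a factor of at most $R^r$. Hence
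$$\mu_E(J)\le R^2(1+m)^\gamma\mu_E(I). \tag{12}$$
This also holds for $m=0$.

**One marginal likelihood.** Only finitely many data sets have $n<4/\eta^2$, and all their marginal likelihoods are positive. We may therefore assume $n\ge4/\eta^2$. Choose $k$ so that $h=b^{-k}$ satisfies $n^{-1/2}/b<h\le n^{-1/2}$.

For $E\in\{A,B,A\cup B\}$, put $y=x_{E1}$, $z=n_E-y$ and $p=y/n_E\in[\eta,1-\eta]$. Let $I_E$ be the cell of depth $k$ containing $p$. With KL now denoting the Bernoulli divergence,
$$\int u^y(1-u)^z\,d\mu_E=e^{\ell(y,z)}\int e^{-n_E\mathrm{KL}(p\|u)}\,d\mu_E(u).$$

On $I_E$ we have $u(1-u)\ge\eta/4$, so by (8) the last integrand is at least $e^{-4/\eta}$. On a cell at index distance $m\ge1$ we have $|u-p|\ge(m-1)h$, so it is at most $e^{-\eta(m-1)^2/b^2}$. By (12), the last integral therefore lies between $e^{-4/\eta}\mu_E(I_E)$ and
$$\Big(1+2R^2\sum_{m\ge1}(1+m)^\gamma e^{-\eta(m-1)^2/b^2}\Big)\mu_E(I_E).$$
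The series converges.

We also have $\ell(x_E)=\ell(y,z)+\ell(x_{E2},\dots,x_{EL})$. Applying (9) to the remaining $d$ counts gives
$$\log M_E(x_E)=\ell(x_E)+\log\mu_E(I_E)-\tfrac{d-1}2\log n+O(1).$$

**The Bayes factor.** It follows that
$$S^{\rm cas}=\Lambda+\log\frac{\mu_A(I_A)\,\mu_B(I_B)}{\mu_{A\cup B}(I_{A\cup B})}-\tfrac{d-1}2\log n+O(1).$$
The indices of the three cells differ by at most $1+\|\hat p_A-\hat p_B\|/h$, which is $O(1+\sqrt\Lambda)$ by Lemma 1. By (12), replacing $I_A$ and $I_B$ with $I_{A\cup B}$ changes the logarithm by $O(\log(2+\Lambda))$.

After this replacement, (4) makes the logarithm equal to $s\log h=-\frac s2\log n+O(1)$. Since $(s+d-1)/2=d/2+\rho$, this proves (5). The comparison with $S^{\rm pm}$ follows from Lemma 1. ∎

## Appendix F: Proof of Corollary 1

**Part 1.** If $A$ and $B$ lie in one true stage, then $\Lambda=O_P(1)$ and (5) gives $S^{\rm cas}=-(\frac d2+\rho)\log n+O_P(1)$. Summing over $r$ merges gives the odds of a refinement.

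Suppose that $U$ does not refine $U^\dagger$. Compare both with the singleton staging by summing (5) along merges. The total of $\Lambda$ is $O_P(1)$ for $U^\dagger$. For $U$ it is
$$n\sum_{A\in U}\sum_{i\in A}\phi_i\mathrm{KL}(\pi_i\|\pi_A)+o_P(n),$$
and the double sum is positive. All other terms are $O_P(\log n)$, so the odds of $U$ are exponentially small.

There are finitely many pairs $(A,B)$. With probability tending to one, all pairs within a true stage have negative scores, and all pairs contained in two different true stages have positive scores. On this event AHC returns $U^\dagger$.

**Part 2.** It suffices to treat one pair. The data are $\eta$-regular with probability tending to one, uniformly. Put $\lambda_n=(\frac d2+\rho)\log n$. Both scores equal $\Lambda-\lambda_n+O(\log(2+\Lambda))$. Their signs can therefore differ only if $|\Lambda-\lambda_n|=O(\log\log n)$, and then
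$$\big|\sqrt{2\Lambda}-\sqrt{2\lambda_n}\big|\le\epsilon_n \tag{13}$$
for a deterministic sequence $\epsilon_n\to0$.

We show that every sequence of permitted distributions has a subsequence along which (13) has vanishing probability. We may assume that the parameters converge. Put $z_n=\sqrt n(\pi_A-\pi_B)$. By the central limit theorem, $Z_n=\sqrt n(\hat p_A-\hat p_B)-z_n$ converges to a nondegenerate Gaussian on the sum-zero hyperplane. After passing to a subsequence, one of three cases holds.

- If $\|z_n\|$ is bounded, then $\Lambda=O_P(1)$.
- If $\|z_n\|\ge\log n$, then $\Lambda/\lambda_n\to\infty$ in probability.
- Otherwise $\|z_n\|\to\infty$ and $\|z_n\|\le\log n$.

In the first two cases (13) has vanishing probability. In the third, define
$$\langle u,v\rangle_n=\frac{\phi_A\phi_B}{\phi_A+\phi_B}\sum_j\frac{u_jv_j}{\pi_{Aj}},$$
with norm $|\cdot|_n$. Taylor expansion of KL gives $2\Lambda=(1+O_P(n^{-1/2}\log n))\,|z_n+Z_n|_n^2$. Hence
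$$\sqrt{2\Lambda}=|z_n|_n+\big\langle Z_n,\,z_n/|z_n|_n\big\rangle_n+o_P(1).$$
Along a further subsequence the directions converge, so $\sqrt{2\Lambda}-|z_n|_n$ has a nondegenerate normal limit. Its probability of lying in a deterministic interval of length $2\epsilon_n$ tends to zero. ∎

## Appendix G: Proof of Theorem 4

**Part 1.** For a fully supported $Q$, let
$$u_Q(n)=\max\Big\{\ell(x)-\log\int\theta^x\,dQ:\ \sum_jx_j\le n\Big\}\ge0 .$$
Fix $\epsilon\in(0,1)$. For each $p\in\Delta$, the set $\{\theta:\theta_j\ge(1-\epsilon)p_j\text{ for all }j\}$ contains a ball whose radius depends only on $\epsilon$ and $L$. By full support and compactness, its mass is at least some $c_\epsilon>0$.

Taking $p$ to be the empirical distribution gives $u_Q(n)\le-\log c_\epsilon-n\log(1-\epsilon)$. Thus $u_Q(n)=o(n)$ and $S=\Lambda+o(n)$. The strong law of large numbers gives (7).

**Part 2.** Choose distinct interior points $\theta_{E,t}$, for nonempty $E\subseteq[N]$ and $t\ge1$, such that each sequence $(\theta_{E,t})_{t\ge1}$ is dense in $\Delta$. Let $\sigma_t$ be the least distance between two of these points with second index at most $t$. Then $\sigma_t>0$ and $\sigma_t\downarrow0$.

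The prior $Q_E$ puts mass $a_t^{(|E|)}$ at $\theta_{E,t}$ for $t\ge2$, and the remaining mass at $\theta_{E,1}$. We define these masses by downward induction, starting from $a_t^{(N)}=2^{-t}$. Suppose that $Q_E$ has been defined whenever $|E|>k$. Put
$$v_n^{(k)}=r_n+\sqrt n+\max_{|E|>k}u_{Q_E}(n)=o(n).$$
Let $t_n^{(k)}$ be the largest $t$ with $\sigma_t^2\ge(v_n^{(k)}/n)^{1/2}$, or $1$ if there is none. Then $t_n^{(k)}\to\infty$, so for each $t$ only finitely many $n$ have $t_n^{(k)}<t$. We may therefore choose positive numbers, for $t\ge2$, with
$$a_t^{(k)}\le a_t^{(k+1)},\qquad a_t^{(k)}\le2^{-t}e^{-v_n^{(k)}}\ \text{ whenever }t_n^{(k)}<t .$$
All the resulting priors have full support. For $|E|\le k$, the atoms of $Q_E$ beyond index $t_n^{(k)}$ have total mass at most $e^{-v_n^{(k)}}$.

Now let $\pi_A=\pi_B$ and $k=\max(|A|,|B|)$. Write $v_n=v_n^{(k)}$, $t_n=t_n^{(k)}$ and $\sigma=\sigma_{t_n}$. For large $n$ we have $\sigma^2\ge n^{-1/4}$, and $n\sigma^2/v_n\to\infty$.

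By Hoeffding's inequality and the Borel–Cantelli lemma, almost surely $\|\hat p_A-\hat p_B\|^2=O(n^{-1}\log n)$ and $\Lambda=O(\log n)$. In particular, eventually $\|\hat p_A-\hat p_B\|\le\sigma/3$ and $n_A,n_B\ge cn$ for some $c>0$.

If $t,t'\le t_n$, the points $\theta_{A,t}$ and $\theta_{B,t'}$ are at least $\sigma$ apart. So either $\|\theta_{A,t}-\hat p_A\|\ge\sigma/3$ or $\|\theta_{B,t'}-\hat p_B\|\ge\sigma/3$. Use (8) for these pairs of atoms and the tail bound for all other pairs. Eventually,
$$M_A(x_A)M_B(x_B)\le e^{\ell(x_A)+\ell(x_B)}\big(e^{-cn\sigma^2/18}+2e^{-v_n}\big)\le3e^{\ell(x_A)+\ell(x_B)-v_n}.$$
Since $|A\cup B|>k$,
$$S(A,B)\le\Lambda+\log3-v_n+u_{Q_{A\cup B}}(n)\le-r_n-\sqrt n+O(\log n).$$
This is at most $-r_n$ for all large $n$. ∎

## References

Barnsley, M. F. and Demko, S. (1985). Iterated function systems and the global construction of fractals. *Proceedings of the Royal Society A*, 399, 243–275.

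Barron, A. R. and Cover, T. M. (1991). Minimum complexity density estimation. *IEEE Transactions on Information Theory*, 37, 1034–1054.

Collazo, R. A. and Smith, J. Q. (2016). A new family of non-local priors for chain event graph model selection. *Bayesian Analysis*, 11, 1165–1201.

Consonni, G., Forster, J. J. and La Rocca, L. (2013). The whetstone and the alum block: balanced objective Bayesian comparison of nested models for discrete data. *Statistical Science*, 28, 398–423.

Cowell, R. G. and Smith, J. Q. (2014). Causal discovery through MAP selection of stratified chain event graphs. *Electronic Journal of Statistics*, 8, 965–997.

Cremaschi, A., Leonelli, M. and Varando, G. (2025). Bayesian causal effect estimation for categorical data using staged tree models. arXiv:2511.03399.

Dickey, J. M. (1971). The weighted likelihood ratio, linear hypotheses on normal location parameters. *Annals of Mathematical Statistics*, 42, 204–223.

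Durrett, R. (2019). *Probability: Theory and Examples*, 5th edition. Cambridge University Press.

Freeman, G. and Smith, J. Q. (2011). Bayesian MAP model selection of chain event graphs. *Journal of Multivariate Analysis*, 102, 1152–1165.

Fúquene, J., Steel, M. and Rossell, D. (2019). On choosing mixture components via non-local priors. *Journal of the Royal Statistical Society B*, 81, 809–837.

Johnson, V. E. and Rossell, D. (2010). On the use of non-local prior densities in Bayesian hypothesis tests. *Journal of the Royal Statistical Society B*, 72, 143–170.

Kahane, J.-P. (1969). Trois notes sur les ensembles parfaits linéaires. *L'Enseignement Mathématique*, 15, 185–192.

Leonelli, M. (2026). Staged directed acyclic graphs for context-specific causal discovery in health data. arXiv:2612.32378.

Marchal, O. and Arbel, J. (2017). On the sub-Gaussianity of the Beta and Dirichlet distributions. *Electronic Communications in Probability*, 22, paper 54.

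Silander, T. and Leong, T.-Y. (2013). A dynamic programming algorithm for learning chain event graphs. In *Discovery Science*, 201–216. Springer.
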